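# Restricted Isometries Without Efficient Decoders

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sensing matrix is chosen once and used many times, so one may spend unlimited effort on a decoder made for that matrix alone. We ask whether such decoders can bridge the gap between $\delta_{2s}<1/\sqrt2$, where $\ell_1$ minimization succeeds, and $\delta_{2s}<1$, where sparse solutions are unique. We prove that every injective function computed by a circuit of linear size can be embedded in a matrix of subexponential size with $\delta_{2s}\le 3/4$. If one such function requires exponential circuits to invert, it follows that some matrices with $\delta_{2s}\le3/4$ have no decoder of polynomial size, even for exactly sparse signals and noiseless data.

**Résumé**

**Isométries restreintes sans décodeur efficace.** Nous montrons que toute fonction injective calculée par un circuit de taille linéaire se plonge dans une matrice de taille sous-exponentielle vérifiant $\delta_{2s}\le3/4$. Si l'inversion d'une telle fonction exige des circuits de taille exponentielle, certaines de ces matrices n'admettent aucun décodeur de taille polynomiale, même conçu sur mesure et en l'absence de bruit.

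## 1. Introduction

Let $\Phi$ be an $m\times n$ matrix and let $y=\Phi x$, where $x$ is $s$-sparse, meaning that at most $s$ of its entries are nonzero. The standard conditions for recovering $x$ from $y$ involve the following constants.

**Definition 1.1** *The isometry constant $\delta_s$ of $\Phi$ is the least $\delta$ for which every $s$-sparse vector $v$ satisfies*
$$(1-\delta)\|v\|_{\ell_2}^2\le\|\Phi v\|_{\ell_2}^2\le(1+\delta)\|v\|_{\ell_2}^2. \tag{1}$$

Two facts frame our question:

- *when $\delta_{2s}<1$, the data determine $x$;*
- *when $\delta_{2s}<1/\sqrt2$, $\ell_1$ minimization finds $x$, and does so stably.*

Candès [6] proved the second with the constant $\sqrt2-1$. The value $1/\sqrt2$ is due to Cai and Zhang [5], and it is sharp for $\ell_1$ minimization [8]. For an integer $t\ge2$, the sharp condition on $\delta_{ts}$ is $\delta_{ts}<\gamma_t:=\sqrt{1-1/t}$ [5].

The $\ell_1$ norm is the same for every matrix, and a method adapted to $\Phi$ can do more. Consider the atomic norm, in the sense of [7],
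$$\|v\|_\Phi=\min\Big\{\sum_j\|\Phi v_j\|_{\ell_2}\ :\ v=\sum_jv_j,\ \text{each }v_j\text{ is }s\text{-sparse}\Big\}.$$
Assume only that $\delta_{2s}<1$. If $\Phi v=y$, then $\|v\|_\Phi\ge\|y\|_{\ell_2}=\|x\|_\Phi$. Equality forces each $\Phi v_j$ to be a multiple of $y$, hence each $v_j$ to be a multiple of $x$, and so $v=x$. An exact convex relaxation therefore exists throughout the gap. Is there always an *efficient* method adapted to $\Phi$? It might be a small linear program, a trained network as in [11], or any algorithm that consults a precomputed table. The next definition covers all of these.

**Definition 1.2** *A* decoder *for a rational matrix $\Phi$ at sparsity $s$ is a Boolean circuit which, given $\Phi x$ in binary, returns a rational vector $x^\star$ with*
$$\|x^\star-x\|_{\ell_2}\le\tfrac12\|x\|_{\ell_2} \tag{2}$$
*for every $s$-sparse $x\in\{0,1,\dots,n\}^n$. The circuit may depend on $\Phi$ in any way.*

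A negative answer would make $x\mapsto\Phi x$ an injective function that is easy to compute and hard to invert. The existence of such functions is open, so we need an assumption of this kind. We use a quantitative, worst-case one. Gates have at most two inputs, and each output is a separate gate.

**Hypothesis (H).** *There are $K,c>0$ and, for infinitely many $\ell$, an injective function $\varphi$ on $\{0,1\}^\ell$ computed with at most $K\ell$ gates, such that every circuit inverting $\varphi$ on its whole range has at least $2^{c\ell}$ gates.*

For example, (H) holds if decoding some family of low-density parity-check codes up to half the minimum distance requires exponential circuits. Closely related average-case assumptions are used in cryptography [2, 10].

**Theorem 1.1 (No efficient decoder)** *Assume (H). Let $t\ge2$ be an integer and let*
$$\delta>\delta^*_t:=\frac{1+\gamma_t}{3-\gamma_t}.$$
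*For every $j$ there are an $n\ge j$, an $s\le n/j$, and a rational $m\times n$ matrix with $\delta_{ts}\le\delta$ that has no decoder with at most $n^j$ gates. One can take $m\le Cs\log(n/s)$ with $C=C(t,\delta)$, and entries whose bit length is bounded by a fixed polynomial in $n$.*

For $t=2$ we have $\delta_2^*=(7+4\sqrt2)/17=0.7445\ldots$, while $\ell_1$ minimization reaches $0.7071\ldots$. For every $t$,
$$\frac{1+\delta^*_t}{1-\delta^*_t}=\frac{1+\gamma_t}{1-\gamma_t}+1.$$
Under (H), adapting the decoder to the matrix therefore raises the admissible restricted condition number by at most one. The theorem follows from an unconditional statement.

**Theorem 1.2 (Embedding)** *Fix an integer $t\ge2$, $\delta>\delta^*_t$ and $K,\varepsilon>0$. Let $\ell$ be large, and let a circuit with at most $K\ell$ gates compute an injective function $\varphi$ on $\{0,1\}^\ell$. Then there are $n\le2^{\varepsilon\ell}$, $s\le\varepsilon n$, a rational matrix $\Phi$ with $n$ columns and $\delta_{ts}\le\delta$, and $s$-sparse vectors $x_w\in\{0,\dots,n\}^n$, $w\in\{0,1\}^\ell$, such that, given the circuit, one can compute:*

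1. *the matrix $\Phi$;*
2. *from $\varphi(w)$, a list of at most $n$ vectors that contains $\Phi x_w$;*
3. *the input $w$, from $\varphi(w)$ and any $x^\star$ obeying (2) with $x=x_w$.*

*The running times are bounded by a universal polynomial in $n$ and the length of $x^\star$.*

The reduction treats each $w$ separately. If $\varphi$ is hard to invert on random inputs, decoding is thus hard on random signals $x_w$.

Sparse approximation is NP-hard for general matrices [18]. More recent lower bounds for sparse regression rest on lattice problems [12], on sparse PCA with a negative spike [4, 14], or on small-set expansion [16]. They treat the matrix as part of the input. A reduction that writes its instance into $\Phi$ cannot answer our question, because the solution can be wired into the decoder. Zhang, Wainwright and Jordan [21] do fix the matrix, but their bound concerns noisy regression and draws its strength from a small restricted eigenvalue. Hardness with preprocessing is also known for codes [3] and lattices [17], in regimes where solutions need not be unique. We know of no published result that gives a fixed matrix, with $\delta_{2s}$ bounded away from 1, for which noiseless recovery is hard.

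Our lower bound is superpolynomial rather than exponential, and it leaves open the range $\gamma_t\le\delta\le\delta_t^*$.

## 2. Proofs

The matrix will have two groups of rows. The first is nearly an isometry on sparse vectors, apart from two directions attached to each computation of the circuit, one of which it annihilates. The second reads the output of that computation. Because $\varphi$ is injective, the second group separates what the first one annihilates.

Three ideas are borrowed. Hiding a sparse vector in a kernel is the mechanism of [4, 14]. Indicators of subgroups are extremal for the discrete uncertainty principle [9]. Encoding many symbols in parallel by one linear code is a device of [13, 15].

Throughout, $q\ge11$ is a prime with $q\equiv2\pmod 3$, so that cubing permutes $\mathbb F_q$. Define $\kappa$ on $\mathbb F_q$ by $\kappa(0)=1$ and $\kappa(a)=-1/(q-1)$ for $a\ne0$. This is the average of $e^{2\pi i\lambda a/q}$ over $\lambda\neq0$.

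We use two results on a finite subset $S$ of an $\mathbb F_q$-vector space.

- *Balog–Szemerédi–Gowers* [20]. If $u_1+u_2=u_3+u_4$ has at least $|S|^3/A$ solutions in $S$, then some $S_1\subseteq S$ has $|S_1|\ge|S|/A'$ and $|S_1+S_1|\le A'|S_1|$, where $A'$ depends only on $A$.
- *Ruzsa* [19]. If $|S+S|\le A|S|$, then $S$ lies in a coset of a subspace of size at most $A^2q^{A^4}|S|$.

We also use the Schwartz–Zippel lemma: a nonzero polynomial of degree $p$ over $\mathbb F_q$ vanishes on at most a fraction $p/q$ of all points.

**Lemma 2.1** *For all $C,c>0$ there are $c_1>0$ and $q_0$ with the following property. Let $q\ge q_0$, let $X$ be a finite $\mathbb F_q$-vector space with a nondegenerate symmetric bilinear form, and let $0\le D\le\dim X$ be an integer. Suppose that $S,S'\subseteq X$ satisfy*
$$|S|\le Cq^D,\qquad|S'|\le C|X|q^{-D}, \tag{3}$$
*that $S$ is invariant under nonzero scalars, and that $S\times S'$ contains at least $c|X|$ orthogonal pairs. Then $|S\cap W|\ge c_1q^D$ for some subspace $W$ of dimension $D$.*

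*Proof.* Implied constants depend only on $C$ and $c$. Put $\alpha=c/(2C^2)$, and discard from $S$ the points orthogonal to fewer than $\alpha|S'|$ elements of $S'$. Invariance is preserved, and at least $c|X|/2$ pairs remain. In particular $|S|\gtrsim q^D$ and $|S'|\gtrsim|X|q^{-D}$.

Let $\widehat S(z)=\sum_{u\in S}e^{2\pi i\langle u,z\rangle/q}$. By invariance this equals $\sum_{u\in S}\kappa(\langle u,z\rangle)$, so
$$\sum_{z\in S'}\widehat S(z)\ge\frac{c|X|}2-\frac{C^2|X|}{q-1}\gtrsim|X|.$$
By Hölder's inequality, the number of additive quadruples in $S$ is
$$|X|^{-1}\sum_z|\widehat S(z)|^4\gtrsim|X|^3/|S'|^3\gtrsim|S|^3.$$
The two results above give $S_1\subseteq S$ with $|S_1|\gtrsim q^D$, contained in a subspace $Y$ of dimension at most $D+O(1)$.

If $\dim Y>D$, then $|Y^\perp|\le|X|q^{-D-1}\le\alpha|S'|/2$. Each point of $S_1$ is then orthogonal to at least $\alpha|S'|/2$ elements of $S'\setminus Y^\perp$. Hence one such element $z$ is orthogonal to at least a fraction $\alpha/2$ of $S_1$. Intersect $Y$ and $S_1$ with $z^\perp$, which lowers $\dim Y$ by one. After $O(1)$ steps we have $\dim Y\le D$, and any $W\supseteq Y$ of dimension $D$ will do. □

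We now force $W$ to encode a computation. Let $\Gamma$ be a finite set with a subset $\Gamma_0$ of $D$ *anchors*. A *rule* is a pair $(\mathcal A,\mathcal B)$ of multisets of triples, drawn from $\Gamma^3$ and $\Gamma_0^3$ respectively. A map $u$ defined on $\Gamma$ *obeys* the rule if $u(\mathcal A)=u(\mathcal B)$ as multisets. Fix a family of rules such that every non-anchor occurs in some $\mathcal A$.

A *solution* is a map $\psi:\Gamma\to\Gamma_0$ that fixes the anchors and obeys all the rules. In $X=\mathbb F_q^\Gamma$, set
$$\Omega=\{u:\ u\text{ obeys all the rules}\},\qquad W_\psi=\{h\circ\psi:\ h\in\mathbb F_q^{\Gamma_0}\}\subseteq\Omega .$$
Distinct solutions give distinct $D$-dimensional subspaces $W_\psi$. Permutations of $\mathbb F_q$ act on $X$ by composition and preserve all these sets.

**Lemma 2.2** *For all $C,c>0$ there are $J$ and $q_0$, independent of $\Gamma$ and of the rules, with the following property. Let $q\ge q_0$ and give $X$ a nondegenerate symmetric bilinear form. Suppose that $S\subseteq\Omega$ and $S'\subseteq X$ satisfy (3), and that $S$ is invariant under permutations of $\mathbb F_q$. Then there are at most $J$ distinct solutions $\psi_j$ such that all but $c|X|$ of the orthogonal pairs in $S\times S'$ lie in $\bigcup_jW_{\psi_j}\times W_{\psi_j}^\perp$.*

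*Proof.* Suppose that there are at least $c|X|/2$ orthogonal pairs, and take $W$ and $c_1$ from Lemma 2.1. We claim that $W=W_\psi$ for a solution $\psi$.

Products of vectors are taken coordinatewise. For each $a\in\mathbb F_q$ the map $u\mapsto(u+a)^3$ permutes $S$. So $(u+a)^3\in W$ for at least a fraction $\alpha=c_1/C$ of the pairs $(u,a)\in S\times\mathbb F_q$. For at least $\alpha|S|/2$ points $u$, this holds for at least $\alpha q/2\ge4$ values of $a$. Interpolating in $a$, we find $1,u,u^2\in W$ for these points.

They make up at least a fraction $\alpha c_1/2>2/q$ of $W$. The quadratic map $u\mapsto u^2\bmod W$ therefore vanishes on all of $W$, and $W$ is an algebra containing the constants. It thus consists of the functions that are constant on the classes of a partition of $\Gamma$ into $D$ classes. Let $\psi$ be the quotient map.

Suppose that $\psi$ violates a rule. Let $\nu$ be the difference of the multiplicity functions of $\psi(\mathcal A)$ and $\psi(\mathcal B)$, divided by the greatest common divisor of its values. Whenever $h\circ\psi\in\Omega$,
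$$\sum_{i,j,l}\nu(i,j,l)\,h_i\,h_j^2\,h_l^4=0\quad\text{in }\mathbb F_q .$$
The monomials are distinct, by uniqueness of binary expansions, and some coefficient is nonzero modulo $q$. Hence $|W\cap\Omega|\le7q^{D-1}$, which contradicts $|W\cap S|\ge c_1q^D$.

So $\psi$ obeys the rules. It follows that every class contains an anchor, and hence exactly one. This proves the claim.

Remove $W$ from $S$, which preserves invariance, and repeat. After at most $J=C/c_1$ steps, fewer than $c|X|/2$ orthogonal pairs remain. Finally, the orthogonal pairs $(u,z)$ with $u\in W_{\psi_j}$ and $z\in S'\setminus W_{\psi_j}^\perp$ for some $j$ number at most $J|S'|q^{D-1}\le c|X|/2$. □

*The rules of a circuit.* The prime $q$ will depend only on $t$ and $\delta$. Afterwards we choose a large integer $\beta$ and set
$$\Sigma=\{0,1\}^\beta,\qquad b=|\Sigma|,\qquad r=b+1,\qquad k=q^b,\qquad Q=q^r=qk .$$
Pack the values of the inputs and gates into symbols of $\Sigma$, indexed by a set $V$, padding with zeros where needed. Do this so that the output occupies $d$ blocks of $r$ symbols, at positions $o(i,j)\in V$ with $i\le d$ and $j\le r$. Then
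$$|V|\le(K+1)\ell/\beta+O(1),\qquad rd\le K\ell/\beta+O(1), \tag{4}$$
where $O(1)$ does not depend on $\ell$.

Each gate or padding bit requires that some triple of positions take values in a relation $R\subseteq\Sigma^3$. Add trivial requirements so that every position occurs in one. Let $\mathcal A_R$ be the multiset of triples with relation $R$. The assignments $\xi\in\Sigma^V$ that meet all requirements correspond bijectively to the inputs $w$.

A *profile* consists of a multiset $\mathcal B_R$ of $|\mathcal A_R|$ elements of $R$ for each $R$, together with a multiset of $d$ blocks in $\Sigma^r$. We list these blocks in lexicographic order as $(\omega(i,j))_{j\le r}$, $i\le d$. The number of profiles is polynomial in $\ell$. The profile of $w$ is given by $\mathcal B_R=\xi(\mathcal A_R)$ and by its output blocks. We build one matrix for each profile, and fix a profile until the proof of Theorem 1.2.

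Let $\Gamma$ consist of *public* points $p^+_{ij},p^-_{ij}$ ($i\le d$, $j\le r$) and *hidden* points $V\sqcup\Sigma$. The anchors are the $p^+_{ij}$ and the elements of $\Sigma$. We regard a pair as a triple by repeating its last entry. The rules are
$$(\mathcal A_R,\mathcal B_R)\qquad\text{for all }R, \tag{5}$$
$$\big(\{(p^-_{ij},p^-_{ij'})\}_{i\le d},\ \{(p^+_{ij},p^+_{ij'})\}_{i\le d}\big)\qquad\text{for all }j,j'\le r, \tag{6}$$
$$\big(\{(p^-_{i1},o(i,j))\}_{i\le d},\ \{(p^+_{i1},\omega(i,j))\}_{i\le d}\big)\qquad\text{for all }j\le r. \tag{7}$$

Let $\psi$ be a solution. By (5), its restriction $\xi$ to $V$ is a computation of the circuit. By (6), $\psi(p^-_{ij})=p^+_{\pi(i)j}$ for a permutation $\pi$. By (7), the $i$th output block of $\xi$ is $\omega(\pi(i),\cdot)$. Since $\varphi$ is injective,
$$\text{distinct solutions have distinct permutations }\pi. \tag{8}$$
Conversely, each $w$ with our profile gives a solution, in which $\pi$ is obtained by sorting the blocks of $\varphi(w)$.

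Identify $\mathbb F_q^r$ with $\mathbb F_Q$ through a basis. Then $X=\mathbb F_Q^{2d}\times U$ with $U=\mathbb F_q^{V\sqcup\Sigma}$. For $z=(z^+,z^-)\in\mathbb F_Q^{2d}$, put $[z,z']=z^+\cdot z'^+-z^-\cdot z'^-$. Give $X$ the form $\operatorname{Tr}[z,z']+u\cdot u'$, where $\operatorname{Tr}$ is the trace from $\mathbb F_Q$ to $\mathbb F_q$. Write $N=Q^d$, so that $q^D=Nk$ and $|X|=N^2|U|$. For a solution $\psi$,
$$W_\psi=\Lambda_\pi\times L_\xi,\qquad W_\psi^\perp=\Lambda_\pi\times L_\xi^\perp .$$
Here $\Lambda_\pi=\{z:z_i^-=z^+_{\pi(i)}\text{ for all }i\}$ has $N$ points, and $L_\xi=\{u:u(v)=u(\xi_v)\text{ for all }v\in V\}$ has $k$ points. Distinct spaces $\Lambda_\pi$ share at most $N/Q$ points.

Let $Z=\{z:[z,z]=0\}$. Expanding $[z,z]$ in the basis and using (6) gives $\Omega\subseteq Z\times U$. Define a matrix indexed by $Z$ by
$$P(z,z')=\frac{1_{\{z=z'\}}}Q+\frac1N\Big(1_{\{[z,z']=0\}}-\frac1Q\Big).$$

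**Lemma 2.3** *We have $0\preceq P\preceq I$, $P1_{\Lambda_\pi}=1_{\Lambda_\pi}$, and*
$$\langle h,Ph\rangle\le\|h\|_{\ell_2}^2/Q+\|h\|_{\ell_1}^2/N. \tag{9}$$
*If $h$ is supported on $\Lambda_\pi$ and sums to zero, then $\langle h,Ph\rangle=\|h\|_{\ell_2}^2/Q$.*

*Proof.* Let $\chi$ be a nontrivial additive character of $\mathbb F_Q$. The orthogonal projection onto the span of the characters $\chi([\zeta,\cdot])$, $\zeta\in Z$, has kernel
$$\frac1{N^2Q}\sum_{a\in\mathbb F_Q}\sum_{\zeta\in\mathbb F_Q^{2d}}\chi\big(a[\zeta,\zeta]+[\zeta,z-z']\big)=\frac{1_{\{z=z'\}}}Q+\frac1{NQ}\sum_{a\neq0}\chi\Big(-\frac{[z-z',z-z']}{4a}\Big).$$
We completed the square and used $\sum_\zeta\chi(a[\zeta,\zeta])=N$ for $a\ne0$, this sum being a product of $d$ squared moduli of Gauss sums. For $z,z'\in Z$ the right side equals $P(z,z')$. Thus $P$ is a principal submatrix of a projection.

The other assertions follow from the definition of $P$, since $[z,\cdot]$ vanishes on all of $\Lambda_\pi$ when $z\in\Lambda_\pi$, and on a fraction $1/Q$ of it otherwise. □

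*The matrix.* Identify $U$ with a finite field, and let $\theta$ be uniform on the set $\Theta$ of polynomials of degree at most three over it. The values $\theta(u)$ are uniform and four-wise independent. Fix $U_0\subset U$ of density $k^{-2}$ and put
$$\rho_u(\theta)=k\big(1_{\{\theta(u)\in U_0\}}-k^{-2}\big).$$
Then $\mathbb E\rho_u=0$, $\mathbb E\rho_u^2=\sigma^2:=1-k^{-2}$, and $\mathbb E\rho_u^4\le k^2$.

Give each point of $Z\times\Theta$ the measure $1/|\Theta|$. Unmarked norms and inner products refer to this measure on $Z\times\Theta$, and to counting measure on $Z\times U$. For $H\in\mathbb R^{Z\times U}$ define
$$(\mathcal EH)(z,\theta)=\sum_uH(z,u)\rho_u(\theta),\qquad(\mathcal FH)(z,\theta)=\sum_uH(z,u)\,\kappa(u\cdot\theta(0)).$$
We have $\|\mathcal EH\|=\sigma\|H\|$. Also $\|\mathcal F\|\le1$, because $\mathcal F$ is an average of Fourier isometries.

Let a pair of permutations of $\mathbb F_q$ act on $X$, one on the public coordinates and one on the hidden coordinates. This action preserves $\Omega$ and every $W_\psi$. Let $\Pi$ be the orthogonal projection onto invariant functions supported on $\Omega$; it restricts to $\Omega$ and averages over the action. With $P$ acting on the variable $z$, set
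$$T=\sigma^{-2}\mathcal FP\Pi\mathcal E^*,\qquad\text{so that }\|T\|\le1/\sigma .$$

For a solution $\psi$, let $Y_\xi(\theta)$ count the points $u\in L_\xi$ with $\theta(u)\in U_0$, and put
$$g_\psi=\tfrac1k\mathcal E1_{W_\psi}=1_{\Lambda_\pi}(z)\big(Y_\xi(\theta)-\tfrac1k\big),\qquad f_\psi=\tfrac1k\mathcal F1_{W_\psi}=1_{\Lambda_\pi}(z)\,1_{\{\theta(0)\in L_\xi^\perp\}} .$$
With $\mu=2N/k$ we have
$$Tg_\psi=f_\psi,\qquad\sigma^{-2}\|g_\psi\|^2=\|f_\psi\|^2=\mu/2. \tag{10}$$

The columns are indexed by two copies of $Z\times\Theta$, so a vector is a pair $v=(g,f)$. The sparsity is $s=\mu|\Theta|$, which corresponds to measure $\mu$. Write $(Mv)(z)=\mathbb Eg(z,\theta)+\mathbb Ef(z,\theta)$ and $|h|_P^2=\frac k2\langle h,Ph\rangle$. The Gram form of our matrix will be a multiple of
$$G(v)=t\,G_0(v)+|Mv|_P^2,\qquad G_0(v)=\sigma^{-2}\|g\|^2+\|f\|^2-2\langle Tg,f\rangle. \tag{11}$$
Both terms are rational and positive semidefinite, and $G_0(g_\psi,f_\psi)=0$ by (10).

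Fix a small $\tau\in(0,1)$. Below, $O(\cdot)$ hides constants depending only on $t$. The symbol $o(1)$ denotes a quantity that tends to zero as $q\to\infty$ for fixed $t$ and $\tau$, uniformly in everything else. Recall that $k\ge q$.

**Lemma 2.4** *There is $J=J(t,\tau)$ with the following property. If $g,f$ have norm at most one and supports of measure at most $t\mu$, then there are at most $J$ distinct solutions $\psi_j$ such that*
$$\langle Tg,f\rangle=\frac2\mu\sum_j\langle g,g_{\psi_j}\rangle\langle f,f_{\psi_j}\rangle+O(\tau^{1/4})+o(1). \tag{12}$$

*Proof.* We first reduce to the setting of Lemma 2.2 by three truncations.

Let $p_z=\mathbb P(g(z,\theta)\ne0)$, so that $\sum_zp_z\le2tN/k$. Let $g'$ be the restriction of $g$ to the points $z$ with $p_z>k^{-1/2}$. There are at most $2tN/\sqrt k$ of them. The function $\Pi\mathcal E^*g'$ is an average of functions of norm at most one, each supported on at most that many values of $z$. By (9) and $P^2\preceq P$,
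$$\|P\Pi\mathcal E^*g'\|^2\le1/Q+2t/\sqrt k .$$
Moreover $|\langle g',g_\psi\rangle|^2\le(2t/\sqrt k)\|g_\psi\|^2$, since $g_\psi$ is spread evenly over $N$ values of $z$. So $g'$ contributes $o(1)$ to both sides of (12), and we may assume that $p_z\le k^{-1/2}$ for all $z$.

Next let $H=\Pi\mathcal E^*g$, so that $\|H\|\le1$, and let $S=\{|H|\ge\tau/\sqrt{Nk}\}$. This is an invariant subset of $\Omega$ with $|S|\le q^D/\tau^2$. Let $H'=H1_{S^c}$ and $H'_z=H'(z,\cdot)$. Four-wise independence gives
$$\mathbb E\,(\mathcal EH')(z,\theta)^4\le3\|H'_z\|^4+\tau^2(k/N)\|H'_z\|^2 .$$
Since $\Pi H'=H'$, we have $\|H'\|^2=\langle H',H\rangle=\langle\mathcal EH',g\rangle$. Repeated use of the Cauchy–Schwarz inequality yields
$$\|H'\|^4\le\sum_z\sqrt{p_z\,\mathbb E(\mathcal EH')^4}\le\sum_z\Big(\sqrt{3p_z}\,\|H_z'\|^2+\tau\sqrt{p_zk/N}\,\|H'_z\|\Big)\le\sqrt3\,k^{-1/4}+\tau\sqrt{2t}.$$

Lastly, define $F(z,\zeta)=|U|^{-1/2}\,\mathbb E[f(z,\theta)\mid\theta(0)=\zeta]$, so that $\|F\|\le1$. Let $S'$ be the set of $(z,\zeta)$ with $\mathbb P(f(z,\theta)\neq0\mid\theta(0)=\zeta)\ge\tau^2$. Then $|S'|\le t\mu|U|/\tau^2=(2t/\tau^2)|X|q^{-D}$. By Cauchy–Schwarz, the part of $F$ outside $S'$ has norm at most $\tau$.

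Now
$$\sigma^2\langle Tg,f\rangle=\sum_{(z,u),(z',\zeta)}H(z,u)\,F(z',\zeta)\;|U|^{-1/2}P(z,z')\,\kappa(u\cdot\zeta),$$
and the kernel has operator norm at most one. At a cost of $O(\tau^{1/4})+o(1)$, we may restrict the sum to $S\times S'$ and drop the term $I/Q$ from $P$. The remaining kernel, multiplied by $\sqrt{|X|}$, is entrywise within $2/q$ of the indicator of
$$\{[z,z']=0\ \text{ and }\ u\cdot\zeta=0\}.$$
This event implies orthogonality in $X$, and it holds on every $W_\psi\times W_\psi^\perp$.

Apply Lemma 2.2 with $C=2t/\tau^2$ and $c=\tau^2$. Two of the resulting products $W_{\psi_j}\times W_{\psi_j}^\perp$ share at most $|X|/q^2$ pairs, and $|S||S'|\le C^2|X|$. On $S\times S'$, our kernel is therefore within $\tau+o(1)$ in Frobenius norm of
$$|X|^{-1/2}\sum_j1_{W_{\psi_j}}\otimes1_{W_{\psi_j}^\perp}.$$
The normalized indicators of distinct $W_{\psi_j}$ have inner products at most $1/q$, and the same is true of their orthogonal complements. This last kernel thus has operator norm at most $1+J/q$, and we may undo the restriction to $S\times S'$ at the same cost as before.

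Since $\langle H,1_{W_\psi}\rangle=k\langle g,g_\psi\rangle$, $\langle F,1_{W_\psi^\perp}\rangle=|U|^{1/2}\langle f,f_\psi\rangle$ and $k/N=2/\mu$, we obtain (12). □

The constant $\delta_t^*$ comes from the next inequality.

**Lemma 2.5** *Let $\mu_1,\mu_2\in(0,\frac12]$, $\mu_3=t-\mu_1-\mu_2$, and $E\ge A^2/\mu_1+B^2/\mu_2+C^2/\mu_3$, where $A,B,C$ are real. Then*
$$-t\gamma_tE\le(A+B+C)^2-4tAB\le tE .$$

*Proof.* If $AB\ge0$, the upper bound is the Cauchy–Schwarz inequality. If $AB<0$ and, say, $|A|\ge|B|$, then
$$\frac{A^2}{\mu_1}+\frac{B^2}{\mu_2}+4AB\ge\Big(\frac1{\mu_1}-2\Big)A^2+2(A+B)^2\ge\frac{(A+B)^2}{\mu_1}.$$
Hence $E+4AB\ge(A+B+C)^2/t$, as required.

For the lower bound put $a=A+B$ and $\mu_0=\mu_1+\mu_2\le1$. Then $4AB\le a^2$ and $E\ge a^2/\mu_0+C^2/(t-\mu_0)$. It suffices to show that $ta^2-(a+C)^2\le t\gamma_tE$.

If $|C|\ge(t-1)|a|$, then $E\ge(|a|+|C|)^2/t\ge ta^2$, and we conclude from $t\gamma_t\ge1$. Otherwise the bound on $E$ decreases in $\mu_0\in(0,1]$, so $E\ge a^2+c^2$ with $c=C/\sqrt{t-1}$. The form
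$$ta^2-(a+C)^2=(t-1)a^2-2\sqrt{t-1}\,ac-(t-1)c^2$$
has eigenvalues $\pm\sqrt{t(t-1)}=\pm t\gamma_t$. □

**Lemma 2.6** *If $\|v\|=1$ and the support of $v$ has measure at most $t\mu$, then, up to an error $O(\tau^{1/4})+o(1)$,*
$$t(1-\gamma_t)\le G(v)\le2t .$$

*Proof.* Take the solutions $\psi_j$, $j\ge1$, from Lemma 2.4, with their spaces $\Lambda_j$ and assignments $\xi_j$. By (8), any two of the $\Lambda_j$ share at most $N/Q$ points. Let $Z_j=\Lambda_j\setminus\bigcup_{i<j}\Lambda_i$, and let $Z_0$ be the rest of $Z$. Let $v_j$ be the restriction of $v$ to $z\in Z_j$, and let $I_j=\int v_j$, so that $I_j^2\le t\mu$.

We begin with the second term of $G$. For any restriction $v'$ of $v$ we have $\|Mv'\|_{\ell_2}^2\le2\|v'\|^2$ and $\|Mv'\|_{\ell_1}^2\le t\mu\|v'\|^2$. Since $k/Q=1/q$, (9) gives
$$|Mv'|_P^2\le(t+1/q)\|v'\|^2. \tag{13}$$
For $j\ge1$, the function $Mv_j-(I_j/N)1_{\Lambda_j}$ is supported on $\Lambda_j$ and sums to zero. Its seminorm $|\cdot|_P$ is therefore at most $q^{-1/2}$. Furthermore $P1_{\Lambda_j}=1_{\Lambda_j}$ is orthogonal to $Mv_0$, and $0\le\langle1_{\Lambda_i},P1_{\Lambda_j}\rangle\le N/Q$ for $i\neq j$. Consequently
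$$|Mv|_P^2=|Mv_0|_P^2+\sum_{j\ge1}I_j^2/\mu+o(1). \tag{14}$$

We turn to the first term. Let $\mathcal G_j$ and $\mathcal H_j$ be the subsets of $Z_j\times\Theta$ on which $Y_{\xi_j}>0$ and $f_{\psi_j}=1$, respectively. Each has measure at most $\mu/2$. For $Y=Y_{\xi_j}$,
$$\mathbb E(Y-1_{\{Y>0\}})^2\le\mathbb EY(Y-1)\le k^{-2}.$$
Also $|\Lambda_j\setminus Z_j|\le JN/Q$. So $g_{\psi_j}-1_{\mathcal G_j}$ and $f_{\psi_j}-1_{\mathcal H_j}$ have norm $o(1)\sqrt\mu$. Put
$$A_j=\mu^{-1/2}\int_{\mathcal G_j}g,\qquad B_j=\mu^{-1/2}\int_{\mathcal H_j}f,\qquad C_j=\mu^{-1/2}I_j-A_j-B_j .$$
By (11), (12) and (14), up to the stated error,
$$G(v)=t\|v_0\|^2+|Mv_0|_P^2+\sum_{j\ge1}\Big(t\|v_j\|^2+(A_j+B_j+C_j)^2-4tA_jB_j\Big).$$

For each $j\ge1$, let $\mu_1\mu$ and $\mu_2\mu$ be the measures of $\mathcal G_j\cap\operatorname{supp}g$ and $\mathcal H_j\cap\operatorname{supp}f$. By Cauchy–Schwarz, Lemma 2.5 applies with $E=\|v_j\|^2$; a vanishing $\mu_1$ or $\mu_2$ is handled by a limit. The $j$th summand thus lies between $t(1-\gamma_t)\|v_j\|^2$ and $2t\|v_j\|^2$. By (13), the terms in $v_0$ obey the same bounds up to $1/q$. Summing over $j$ proves the lemma. □

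*Proof of Theorem 1.2.* The bounds of Lemma 2.6 correspond to the isometry constant
$$\frac{2t-t(1-\gamma_t)}{2t+t(1-\gamma_t)}=\delta_t^* .$$
Choose $\tau$ and then $q$, depending only on $t$ and $\delta$, so that a rational multiple of $G$ satisfies (1) on $ts$-sparse vectors.

A rational positive semidefinite form can be written in polynomial time as a sum of squares of rational linear forms. Indeed, symmetric elimination leaves positive rational coefficients $a/a'=aa'/a'^2$, and each power of two in the binary expansion of $aa'$ is a sum of at most two squares. Apply this separately to the forms $tG_0$ and $|\cdot|_P^2$, with the chosen multiple, and compose the second with $M$. This gives the two groups of rows for one profile.

Let $\Phi$ be the direct sum of these matrices over all profiles. It still has $\delta_{ts}\le\delta$. By (4),
$$\log_qn\le2rd+4(|V|+b)+O(\log\ell)\le6(K+1)\ell/\beta+O(\log\ell).$$
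Also $n/s\ge k$, since $|Z|\ge N$. Taking $\beta$ large and then $\ell$ large gives $n\le2^{\varepsilon\ell}$ and $s\le\varepsilon n$. Everything is given by explicit formulas, and for large $\ell$ each quantity depending only on $q$ and $\beta$ is at most $n$. This proves assertion 1.

For an input $w$ with solution $\psi$, let $x_w$ be zero outside the block of its profile. On that block set
$$x_w=(g_\psi,f_\psi)+\big(\tfrac1k1_{\Lambda_\pi},0\big)=\big(1_{\Lambda_\pi}Y_\xi,\ f_\psi\big).$$
Its entries lie in $\{0,\dots,k\}$ and its support has measure at most $\mu$. The first group of rows annihilates $(g_\psi,f_\psi)$, and the second sees only $Mx_w=(2/k)1_{\Lambda_\pi}$. Hence $\Phi x_w$ can be computed from the profile and from $\pi$, and $\pi$ can be computed from $\varphi(w)$. Trying all profiles proves assertion 2.

For assertion 3 we again try all profiles. In the right one, let $f^\star$ be the second component of $x^\star$. Since $\mathbb EY_\xi^2\le2/k$, we have $\|x_w\|^2\le3N/k$, and (2) gives $\|f^\star-f_\psi\|^2\le3N/(4k)$. Compute
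$$h(u)=\frac kN\sum_{z\in\Lambda_\pi}(\mathcal F^*f^\star)(z,u),\qquad u\in U .$$
The map $f^\star\mapsto h$ has norm at most $k/\sqrt N$ and sends $f_\psi$ to $1_{L_\xi}$. Therefore $\|h-1_{L_\xi}\|_{\ell_2}^2\le3k/4$.

The set $\{h\ge1/20\}$ then has at most $301k$ elements, and at least $k/6>k/q$ of them lie in $L_\xi$. It thus contains a basis $u_1,\dots,u_b$ of $L_\xi$. Given such a basis, $\xi_v$ is the only symbol $a\in\Sigma$ with $u_i(v)=u_i(a)$ for all $i$. We try all subsets of size $b$, whose number does not depend on $\ell$, and test each candidate input by evaluating $\varphi$. □

*Proof of Theorem 1.1.* Fix $\delta'\in(\delta_t^*,\delta)$ and a small $\varepsilon\le1/(3j)$. Apply Theorem 1.2 with $\delta'$ to a function $\varphi$ given by (H), with $\ell$ large.

To reduce the number of rows, multiply $\Phi$ on the left by a matrix with $m$ rows and independent entries $\pm m^{-1/2}$, where $m$ is a perfect square. Such a matrix preserves all norms in a fixed subspace of dimension at most $ts$ within a factor $1\pm\eta$, except with probability $2(12/\eta)^{ts}e^{-c(\eta)m}$. This is [1, Lemma 5.1], whose proof applies to any subspace. A union bound over supports shows that some choice with $m\le Cs\log(n/s)$ gives $\delta_{ts}\le\delta$. Fix that choice.

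Suppose that the resulting matrix has a decoder with at most $n^j$ gates. Given $\varphi(w)$, compute the list of assertion 2 and multiply its members by the fixed sign matrix. Run the decoder on each product, apply the procedure of assertion 3 to each output, and keep the candidate whose image is $\varphi(w)$. This inverts $\varphi$ with at most $n^{Aj}\le2^{Aj\varepsilon\ell}$ gates, where $A$ is universal. For $\varepsilon<c/(Aj)$, this contradicts (H). □
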